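# The cluster expansion of the random Euclidean matching problem is asymptotic to all orders in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum perfect matching of $N$ uniform points on the $d$-dimensional torus, with cost $\|x-y\|^p$, as $N\to\infty$. Lucibello, Parisi and Sicuro used replicas to write the limiting cost as the saddle point value of a formal sum over biconnected graphs. We define this sum without replicas and prove that, for fixed $p>0$ and $d\to\infty$, it is an asymptotic expansion to every exponential order. Keep the graphs with at most $m$ vertices, and cut the order parameter off far in its tail. The saddle point then gives the true constant with an error at most $d^{C}\tau_m^d$, where $\tau_m=O(\sqrt{\ln m/m})$ is the largest geometric weight of an omitted graph. We also derive their formula for every polygon, and show that the triangle and the square give the deviation from mean field up to $d^C(3/4)^d$.

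## I. Introduction

Take $N$ independent uniform points on the unit torus in $d$ dimensions, with $N$ even, and give each pair the cost $\|x_i-x_j\|^p$, $p>0$. Let $\mathcal E_N^*$ be the least cost of a perfect matching. The object of this paper is the constant
$$\hat{\mathcal E}=\lim_{N\to\infty}N^{p/d-1}\,\mathbb E\,\mathcal E_N^*. \tag{1}$$
Existence of such limits is classical [8]. We do not need it, since our estimates hold for every limit point. With $v_d$ the volume of the unit ball, we write
$$\hat{\mathcal E}=v_d^{-p/d}\Big(\frac12+\frac pd\,\beta_d\Big). \tag{2}$$

If the costs are replaced by independent variables with the same law, one obtains the random link problem. We denote its constants by $\hat{\mathcal E}^{\rm RL}$ and $\beta_d^{\rm RL}$. Mézard and Parisi [2] solved it with replicas, and their solution was proved by Aldous [4] for $p=d$ and by Wästlund [5] for $p\le d$. On the Euclidean side, Bertsimas and van Ryzin [9] found the leading behaviour of $\hat{\mathcal E}$ for $p=1$ and large $d$. Penrose [10] showed that the minimal spanning tree approaches its mean field description in high dimension.

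Mézard and Parisi [3] proposed to treat the Euclidean correlations as a perturbation, and computed the contribution of triangles. Lucibello, Parisi and Sicuro [1] completed this scheme to a Mayer expansion, with one term for each biconnected graph, and evaluated all the polygons. The derivation is formal, and there were reasons to doubt the outcome. The theory of Ref. [1] is massless, so long loops are not damped exponentially in their length. Boutet de Monvel and Martin [6], and Houdayer, Boutet de Monvel and Martin [7], argued that such loops produce a relative correction of order $d^{-2}$, which no finite order of the expansion can see.

In the present work we prove that, for fixed $p$ and large $d$, nothing of this kind occurs. For every $K$, finitely many diagrams determine $\hat{\mathcal E}$ to within $e^{-Kd}$ (Theorem 1). We make no claim about convergence of the series at fixed $d$.

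The proof does not need a mass. We add an exponentially small random perturbation, under which the total response of the system to one point is at most $e^{O(d)}$. A response that travels $j$ edges is spread over a volume of about $(j/e)^{d/2}$, so a large fixed $j$ beats this crude bound. The cavity fields of points not joined by short paths therefore factorize to any exponential accuracy. A colouring identity then produces the biconnected graphs.

Several tools are borrowed. Penalties for unmatched vertices come from Ref. [5], the recursion along self-avoiding paths from Godsil [11], and covariance bounds by resampling from work such as Chatterjee's [12]. The use of a random perturbation is in the spirit of the isolation lemma [13]. Mayer diagrams were ordered by their size at large $d$, for fluids, by Frisch and Percus [14].

Section II defines the expansion and states the main theorem. Section III proves the factorization, Section IV derives the diagrams, and Section V completes the proof. Section VI treats the one-loop terms. Three deterministic arguments are placed in the Appendices.

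## II. Cluster expansion

Rescale the torus so that a unit ball contains one point on average, and let $du$ denote Lebesgue measure divided by $v_d$. Put $q=d/p$. We use the shifted costs $s$, whose intensity around a point is $\rho$:
$$s_{uv}=q\,(\|u-v\|^p-1)\ge -q,\qquad \rho(s)=(1+s/q)_+^{q-1}. \tag{3}$$
Then $\beta_d$ is the limiting optimal $s$-cost per point. Set
$$x_*=2\ln d,\qquad x_-=-q-x_*,\qquad I=[x_-,x_*],\qquad b=|I|.$$

Let $A$ be a finite graph with edge costs $s_e\ge-q$ and a penalty $h_v\in I$ at each vertex. Minimizing over all partial matchings $\mathsf m$, define
$$\Phi(A)=\min_{\mathsf m}\Big[\sum_{e\in\mathsf m}s_e+\sum_{v\text{ unmatched}}h_v\Big],\qquad X_v=\Phi(A)\big|_{h_v=x_*}-\Phi(A-v). \tag{4}$$
We call $X_v$ the field of $v$, and put $\hat X_v=\Phi(A)-\Phi(A-v)=\min(h_v,X_v)$. Distinguishing the possible partners of $v$ gives
$$X_v(A)=\min\Big\{x_*,\ \min_{z\sim v}\big[s_{vz}-\hat X_z(A-v)\big]\Big\}\in I. \tag{5}$$
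The vertex $v$ is matched in every optimal matching if $X_v<h_v$, and in none if $X_v>h_v$. Both $\Phi$ and $X_v$ are 1-Lipschitz in each penalty.

The order parameter is a function $F=e^{-G}$. Let $\mathcal C$ be the set of right-continuous $F\ge0$ of total variation at most 2, with $F=1$ below $x_-$ and $F=0$ on $[x_*,\infty)$. The bracket $\langle\cdot\rangle_F$ integrates each penalty independently against $-dF$, a possibly signed measure of mass one.

Let $\mathtt g$ be a biconnected graph (the single edge is included) with $V$ vertices and $1/\sigma_{\mathtt g}$ automorphisms. For a function $f$ of its edge subsets, put $\Delta_{\mathtt g}f=\sum_{A\subseteq\mathtt g}(-1)^{|\mathtt g\setminus A|}f(A)$. Place the vertices at $u_1=0,u_2,\dots,u_V\in\mathbb R^d$, with the costs (3), and write $d\mathbf u=du_2\cdots du_V$. The diagrams are
$$\mathcal E_{\mathtt g}[F]=\sigma_{\mathtt g}\int d\mathbf u\,\langle\Delta_{\mathtt g}\Phi\rangle_F,\qquad 
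\mathcal G_{\mathtt g}[F](x)=\sigma_{\mathtt g}\sum_{v}\int d\mathbf u\,\langle\Delta_{\mathtt g}\mathbf 1(X_v\le x)\rangle_F\quad(x<x_*). \tag{6}$$
With $\theta$ the step function, the truncated cost functional is
$$\mathcal E^{(m)}[F]=\int\big(F-\theta(-x)\big)dx-\int F\ln F\,dx+\sum_{\mathtt g:\,V\le m}\mathcal E_{\mathtt g}[F], \tag{7}$$
where the sum is over isomorphism classes. Its saddle point equation is
$$F=\exp\big(-\mathcal G^{(m)}[F]\big)\ \text{ on }(-\infty,x_*),\qquad \mathcal G^{(m)}=\sum_{\mathtt g:\,V\le m}\mathcal G_{\mathtt g}. \tag{8}$$

In Ref. [1], $\mathcal E_{\mathtt g}$ is a formal replica limit of a product of Mayer functions $\prod_e[(1+u_e)-1]$. Expanding this product gives the alternating sum $\Delta_{\mathtt g}$, and we take (6) as the definition. It agrees with Ref. [1] for all the graphs evaluated there. For the polygons this is Proposition 3 below. For the edge, direct computation gives
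$$\mathcal G^{(2)}[F](x)=KF(x):=\int\rho(x+y)F(y)\,dy,\qquad \mathcal E_{\rm edge}=-\tfrac12\int F\,KF.$$
Thus $\mathcal E^{(2)}$ is the mean field functional of Appendix A of Ref. [1].

The size of a diagram is governed by the geometric weight
$$\tau(\mathtt g)=\max\Big\{\sqrt{\det(u_i\cdot u_k)_{i,k=2}^V}\ :\ u_1=0,\text{ every edge of }\mathtt g\text{ has length}\le1\Big\},$$
where the points lie in $\mathbb R^{V-1}$. Let $\tau_m$ be the supremum of $\tau(\mathtt g)$ over biconnected graphs with more than $m$ vertices.

**Theorem 1.** *Fix $p>0$ and $m\ge2$. There are $C$ and $d_0$ such that, for $d\ge d_0$, Eq. (8) has exactly one solution $F_m\in\mathcal C$, and*
$$\big|\beta_d-\mathcal E^{(m)}[F_m]\big|\le d^{C}\,\tau_m^{\,d}. \tag{9}$$

We write $O^*(a)$ for a quantity bounded by $d^Ca$ for $d\ge d_0$. The constants depend only on $p$, $m$ and other fixed graphs or integers, and the bounds are uniform in $N\ge N_0(d)$. Appendix A proves the following.

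**Lemma 1.** *We have $\tau_2=\sqrt3/2$, $\tau_3=4/(3\sqrt3)$, $\tau_4=5\sqrt5/16$, and $\tau_m^2\le 10\ln m/(m-1)$. The biconnected graphs on four vertices other than the square have $\tau\le3/4$. The configurations in which all edges of $\mathtt g$ have length at most 1 have measure $O^*(\tau(\mathtt g)^d)$.*

An edge of cost at least $2x_*$ can be deleted without changing $\Phi$. Hence the integrands in (6) vanish unless all edges are shorter than $R$, where $R^d=(1+2x_*/q)^q\le d^4$. By scaling, these configurations also have measure $O^*(\tau(\mathtt g)^d)$. For $F,F'\in\mathcal C$ it follows that
$$\begin{aligned}|\mathcal E_{\mathtt g}[F]|+\|\mathcal G_{\mathtt g}[F]\|_{BV}&=O^*(\tau(\mathtt g)^d),\\ |\mathcal E_{\mathtt g}[F]-\mathcal E_{\mathtt g}[F']|+\|\mathcal G_{\mathtt g}[F]-\mathcal G_{\mathtt g}[F']\|_1&=O^*(\tau(\mathtt g)^d)\,\|F-F'\|_1 .\end{aligned} \tag{10}$$
For the second line, change the law of one penalty at a time, integrate by parts, and use the Lipschitz property.

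## III. Factorization of the cavity fields

Fix $m$ and put $\epsilon=\tau_m^d$. In Sections III–V we work with a perturbed model. Points at distance less than $R$ are joined by an edge. Each edge cost is increased by an independent noise, uniform on $[0,\epsilon]$, so that optimal matchings are almost surely unique. Penalties are independent: each equals $x_*$ with probability $1-\epsilon$ and is otherwise uniform on $I$.

We often use the Mecke formula [15]. For a Poisson process $\omega$ of intensity $m$, it says that
$$\mathbb E\sum_{z_1,\dots,z_k\in\omega\text{ distinct}}\Theta(z,\omega\setminus z)=m^k\int \mathbb E\,\Theta(z,\omega)\,dz,$$
where the added points carry fresh penalties and noises.

For a vertex set $U$, let $X_u(U)$ be the field of $u$ in the graph on $U\cup u$. Let $U^{+z}$ be $U\cup z$ with $h_z=x_*$, and let $U^{-z}=U\setminus z$. The response of $u$ to $z$ is
$$J_{uz}(U)=X_u(U^{+z})-X_u(U^{-z}).$$
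It is a mixed second difference of $\Phi$, so $J_{uz}=J_{zu}$. For arbitrary $h_z$, the same symmetry gives
$$X_u(U\cup z)-X_u(U^{-z})=\min\{h_z,X_z(U^{+u})\}-\min\{h_z,X_z(U^{-u})\}. \tag{11}$$
Thus $X_u(U\cup z)$ lies between $X_u(U^{-z})$ and $X_u(U^{+z})$. Moreover, setting $h_z=x_-$ has the same effect on the fields as deleting $z$.

**Lemma 2.** *Consider any finite graph with costs at least $-q$, a vertex $u$, and a set $Z$ of other vertices. Suppose that the penalties are independent, and that those in $Z$ have laws dominating $\gamma$ times Lebesgue measure on $I$. Then $T=\sum_{z\in Z}|J_{uz}|$ satisfies $\mathbb ET\le1/\gamma$ and $\mathbb ET^2\le65/\gamma^2$.*

*Proof.* Let $U$ be the vertex set. Say that $u$ *switches* $z$ if $h_z$ lies strictly between $X_z(U^{+u})$ and $X_z(U^{-u})$. Then $z$ is matched in exactly one of the two systems. Their optimal matchings can be chosen to differ by a single alternating path starting at $u$, because any other component of the symmetric difference can be exchanged at no cost. So $u$ switches at most one vertex. Given the other penalties, $z$ is switched with probability at least $\gamma|J_{uz}|$. This proves the first bound.

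For $z\ne z'$ in $Z$, consider the four values of $X_{z'}$ in the systems $(U^{\pm u})^{\pm z}$, and let $I'$ be the interval they span. Let $\mathcal A_{zz'}$ be the event that $u$ switches $z$, and that $h_{z'}$ lies in $I'$ and differs from the four values. The four systems form a square, and on $\mathcal A_{zz'}$ the vertex $z'$ is switched along one of its sides. Hence at most four of the events $\mathcal A_{zz'}$ occur.

Now fix all penalties except $h_z$ and $h_{z'}$. Put $\alpha=\max_{h_{z'}}|J_{uz}|$ and $\alpha'=\max_{h_z}|J_{uz'}|$, and name the two vertices so that $\alpha\ge\alpha'$. By (11), $|I'|\ge\alpha'$. As a function of $t=h_{z'}$, the response $J_{uz}$ is a constant plus four terms $\pm\min(t,X_{z'})$, two of each sign. It is therefore 2-Lipschitz, and constant on each side of $I'$. It follows that $|J_{uz}|\ge\alpha/2$ on a subinterval of $I'$ of length at least $\min(|I'|,\alpha/4)\ge\alpha'/4$.

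The conditional probability of $\mathcal A_{zz'}$ is then at least $\gamma^2\alpha\alpha'/8$. Summing over pairs gives $\mathbb E\sum_{z\ne z'}|J_{uz}J_{uz'}|\le64/\gamma^2$. The diagonal terms contribute at most $b\,\mathbb ET\le1/\gamma^2$. ∎

Let $\omega$ be a Poisson process of intensity $m$ on the torus. Give each point a uniform colour in $\{1,\dots,m\}$. The colour classes $\omega_1,\dots,\omega_m$ are independent copies of the perturbed model at intensity one. The *label* of a point is its colour together with its penalty. Conditioning on $\omega$ will mean fixing all positions and edge costs, but no labels. Given $\omega$, the class $\omega_c$ is obtained by assigning the penalty $x_-$ to the other colours. So Lemma 2 applies to it with $Z=\omega$ and $\gamma=\epsilon/(mb)$.

**Proposition 1.** *There is an integer $j\ge m$, depending only on $m$, with the following property. Let $\Gamma$ be a fixed set of at most $m$ added points, with the edges among them removed. Let $\chi$ be the indicator that no two of them are joined through $\omega$ by a path of at most $2j$ edges. Then, uniformly in $\Gamma$:*

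*(i) For every $S\subseteq\Gamma$ and every colour $c$,*
$$\mathbb E\,\chi\,\Big|\Phi(\omega_c\cup S)-\Phi(\omega_c)-\sum_{u\in S}\hat X_u(\omega_c)\Big|=O^*(\epsilon^2).$$

*(ii) Let $P_u^\omega$ be the law of $\hat X_u(\omega_c)$ given $\omega$, which does not depend on $c$. For any map $c:\Gamma\to\{1,\dots,m\}$, let $W$ be the Wasserstein-1 distance between the law of $(\hat X_u(\omega_{c(u)}))_{u\in\Gamma}$ given $\omega$ and $\bigotimes_uP_u^\omega$. Then $\mathbb E\,\chi W=O^*(\epsilon^2)$.*

*Proof.* Put $\kappa=(e/j)^{d/2}$. Choose $j\ge m$ with $e/j\le\tau_m^{8m+32}$, so that $\kappa^{1/2}\le\epsilon^{2m+8}$.

*Step 1: spreading along paths.* A *$j$-path from $u$* is a sequence $\pi=(\pi_1,\dots,\pi_j)$ of distinct points with $u\sim\pi_1\sim\dots\sim\pi_j$. Suppose that $u\notin U$, and that $z$ is at graph distance more than $j$ from $u$. Iterating (5) gives
$$|J_{uz}(U)|\le\sum_\pi|J_{\pi_jz}(U\setminus\pi)|, \tag{12}$$
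where $\pi$ runs over the $j$-paths from $u$ in $U$.

Let $\phi$ be the indicator of the ball of radius $R$. We have $\phi(y)\le e^{d/2}e^{-d\|y\|^2/2R^2}$, and this Gaussian has mass $O^*(1)$ by Stirling's formula. Convolving Gaussians gives $\|\phi^{*j}\|_\infty=O^*(\kappa)$. For $\Theta\ge0$, summing over $j$-paths from $u$ in $\omega$, we obtain
$$\mathbb E\sum_\pi\Theta(\pi_j,\omega\setminus\pi)=m^j\!\int\phi^{*j}(y-u)\,\mathbb E\Theta(y,\omega)\,dy\le O^*(\kappa)\int\mathbb E\Theta(y,\omega)\,dy. \tag{13}$$

Let $Q$ be a bounded number of fixed added points, and let $\mathcal F$ be the event that $Q$ is at graph distance more than $j$ from $u$. We claim that
$$\mathbb E\,\mathbf 1_{\mathcal F}\,|X_u(\omega_c\cup Q)-X_u(\omega_c)|=O^*(\kappa/\epsilon). \tag{14}$$
Insert the points of $Q$ one at a time. Inserting $z$ after $Q'$ changes $X_u$ by at most $|J_{uz}(\omega_c\cup Q')|$. On $\mathcal F$, all $j$-paths from $u$ lie in $\omega$. By (12), (13) and the Mecke formula, the expected change on $\mathcal F$ is at most $O^*(\kappa)\,\mathbb E\sum_{y\in\omega}|J_{yz}(\omega_c\cup Q')|$. Lemma 2 now gives (14).

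Statement (i) follows by inserting the points of $S$ one at a time and applying (14).

*Step 2: reduction of (ii) to an overlap.* The penalties on $\Gamma$ are independent of everything else, so we may replace $\hat X$ by $X$. Let $\zeta$ be the labels, and obtain $\zeta^t$ by resampling each label independently with probability $t$. For functions $f,f'$ of the labels, differentiating $\mathbb E[f(\zeta)f'(\zeta^t)\mid\omega]$ in $t$ gives
$$|\mathrm{Cov}(f,f'\mid\omega)|\le\int_0^1dt\sum_{z\in\omega}\mathbb E\big[\mathrm{osc}_zf(\zeta)\ \mathrm{osc}_zf'(\zeta^t)\mid\omega\big].$$
Here $\mathrm{osc}_z$ is the oscillation in the label of $z$. By (11), $\mathrm{osc}_zX_u(\omega_c)\le|J_{uz}(\omega_c)|$.

Divide $I$ into $n=\lceil\epsilon^{-2}\rceil$ equal parts. Up to a constant, a 1-Lipschitz function on $I^\Gamma$ is within $O^*(1/n)$ of a combination of at most $(n+1)^m$ products of tent functions, with coefficients $O^*(1)$. Each tent is $n$-Lipschitz. Splitting off one factor at a time with the covariance bound, we get $\mathbb E\chi W=O^*(n^{-1}+n^{m+2}\mathcal S)$, where
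$$\mathcal S=\sup\ \mathbb E\,\chi\sum_{z\in\omega}|J_{uz}(U)|\,|J_{u'z}(U')|. \tag{15}$$
The supremum is over $t$, over $u\ne u'$ in $\Gamma$, and over the colours defining a class $U$ of $\zeta$ and a class $U'$ of $\zeta^t$. It suffices to prove $\mathcal S=O^*(\kappa^{1/2}\epsilon^{-2})$.

*Step 3: the overlap.* When $\chi=1$, every $z$ is at graph distance more than $j$ from $u$ or from $u'$. By symmetry we treat the second case. Apply (12) to $J_{u'z}(U')$, and extend the sum to all $j$-paths $\pi$ from $u'$ in $\omega\setminus z$. With $D_\pi(U)=|X_u(U)-X_u(U\setminus\pi)|$, we have
$$|J_{uz}(U)|\le|J_{uz}(U\setminus\pi)|+D_\pi(U^{+z})+D_\pi(U^{-z}).$$

By (13) and the Mecke formula, the first term contributes at most
$$O^*(\kappa)\iint dy\,dz\ \mathbb E\,|J_{uz}(U)|\,|J_{yz}(U')|.$$
By translation invariance we may fix $z=0$ and integrate over $u$ and $y$ instead. The double integral becomes $\mathbb E[\bar T(U)\bar T(U')]$, where $\bar T(U)$ is $\int|J_{y0}(U)|\,dy$ averaged over the noises on the edges at $y$. Since $\omega\setminus U$ is an independent Poisson process, $(m-1)\bar T(U)$ is a conditional expectation of $\sum_{y\in\omega\setminus U}|J_{y0}(U)|$. Lemma 2 gives $\mathbb E\bar T^2=O^*(\epsilon^{-2})$, so this contribution is $O^*(\kappa\epsilon^{-2})$.

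For the other two terms, note that $\chi$ and $J_{\pi_jz}(U'\setminus\pi)$ do not depend on the labels of $z$. Given everything else, each of the events $U=U^{\pm z}$ has probability at least $1/2m$. These terms therefore contribute at most
$$2m\,\mathbb E\,\chi\sum_\pi D_\pi(U)\,T_\pi\le2m\Big(b\,\mathbb E\,\chi\sum_\pi D_\pi(U)\Big)^{1/2}\Big(\mathbb E\sum_\pi T_\pi^2\Big)^{1/2},$$
where $T_\pi=\sum_{z\in\omega\setminus\pi}|J_{\pi_jz}(U'\setminus\pi)|$. The expected number of paths is $O^*(1)$, so the last expectation is $O^*(\epsilon^{-2})$ by Lemma 2.

In the first expectation, use the Mecke formula to turn $\pi$ into added points. When $\chi=1$ they are at graph distance more than $j$ from $u$. Apply (14), with $Q$ the points of $\pi$ that have the colour of $U$. This bounds the expectation by $O^*(\kappa/\epsilon)$ and completes the proof. ∎

## IV. Derivation of the diagrams

From now on $F(x)=\mathbb P(\hat X_0(\omega_1)>x)$ is the true order parameter of the perturbed model. It belongs to $\mathcal C$. For an oriented edge $(u,v)$ of a graph with optimal matching $\mathsf m$, consider the two observables
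$$f_{uv}=\psi(\hat X_u)\,\mathbf 1(uv\in\mathsf m)\qquad\text{and}\qquad f_{uv}=\frac{s_{uv}}b\,\mathbf 1(uv\in\mathsf m),$$
where $\psi$ is measurable and $|\psi|\le1$. We set $f_{uv}=0$ if the edge is absent.

**Proposition 2.** *For both observables, uniformly in $\psi$,*
$$\int dv\ \mathbb Ef_{0v}(\omega_1\cup\{0,v\})=\sum_{\mathtt g:\,V\le m}\sigma_{\mathtt g}\int d\mathbf u\,\Big\langle\Delta_{\mathtt g}\sum_{(u,v)}f_{uv}\Big\rangle_F+O^*(\epsilon). \tag{16}$$
*On the right, all edges of $\mathtt g$ are shorter than $R$, and the bracket also averages over their noises.*

*Proof.* Fix $v\sim0$. Let $e_0$ be the edge $0v$, let $f=f_{0v}$, and let $\Omega$ be the graph on $\omega\cup\{0,v\}$. Brackets $\Omega[\cdot]$ denote induced subgraphs. Define
$$\mathcal L=f\big(\Omega[\omega_1\cup\{0,v\}]\big),$$
$$\mathcal R=\sum_{\mathtt g}m^{2-V(\mathtt g)}\sum_{A\subseteq\mathtt g}(-1)^{|\mathtt g\setminus A|}\,f\Big(A\cup\bigcup_{u\in\mathtt g}\Omega\big[u\cup(\omega_{c(u)}\setminus\mathtt g)\big]\Big).$$
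Here $\mathtt g$ runs over the biconnected subgraphs of $\Omega$ that contain $e_0$ and have at most $m$ vertices. The map $c$ gives distinct colours to the vertices of $\mathtt g$, in lexicographic order of their positions. The random colours of these vertices are ignored.

Attaching a graph at the single vertex $u$ amounts to giving $u$ the penalty $\hat X_u(\omega_{c(u)}\setminus\mathtt g)$. After the Mecke formula is applied to the vertices of $\mathtt g$, these penalties are independent with law $-dF$, and the factor $m^{2-V}$ cancels. Hence $\int dv\,\mathbb E\mathcal R$ is exactly the sum of diagrams in (16). The left side is $\int dv\,\mathbb E\mathcal L$. We compare the two.

Start from $\{0,v\}$ and repeatedly add any path of $\Omega$ with at most $2j$ edges that joins two distinct vertices already present. The final vertex set $\Gamma$ is the smallest one closed under this operation, and it depends only on the positions. Every $\mathtt g$ in $\mathcal R$ lies in $\Omega[\Gamma]$, since each of its vertices is on a path from $0$ to $v$ with fewer than $m$ edges.

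*Step 1: $|\Gamma|>m$.* Starting from any $\mathtt g$ in the sum, including $e_0$, and adding paths, we reach a biconnected $\mathtt g'\supset\mathtt g$ with between $m+1$ and $m+2j$ vertices. So $|\mathcal L|+|\mathcal R|$ is at most a constant times the number of such subgraphs $\mathtt g'$. By the Mecke formula and Lemma 1, this case contributes $O^*(\tau_m^d)=O^*(\epsilon)$.

*Step 2: $|\Gamma|\le m$, removal of the exterior.* In any graph $G$ containing $e_0$, put $a=\hat X_v(G-0)$ and $a'=\hat X_0(G-e_0)$. The edge $e_0$ is used when $s_{e_0}-a<a'$, and then $\hat X_0=s_{e_0}-a$. After averaging over the noise on $e_0$, the observable $f$ is thus an $O(1/\epsilon)$-Lipschitz function of $(a,a')$.

Fix the colours in $\Gamma$. Each graph appearing in $\mathcal L$ or $\mathcal R$ consists of a subgraph $B$ of $\Omega[\Gamma]$, with each vertex attached to one colour class of $\omega\setminus\Gamma$. We compute $\Phi$ by first choosing the matching inside $B$. Proposition 1(i) then replaces the exterior by penalties $\hat X_u$ on the vertices of $B$. Proposition 1(ii) replaces these by independent penalties with laws $P_u^{\omega\setminus\Gamma}$. Call the resulting average $\bar f(B)$. The function $\bar f$ does not depend on the colours.

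To bound the error of these replacements, apply the Mecke formula to $\Gamma$. This set is connected, so its positions range over a set of measure $O^*(1)$, and it satisfies $\chi=1$. The total error is $O^*(\epsilon^2/\epsilon)=O^*(\epsilon)$.

*Step 3: a colouring identity.* We show that, with $\bar f$ in place of $f$, the averages of $\mathcal L$ and $\mathcal R$ over the colours in $\Gamma$ are equal. The function $\bar f(B)$ vanishes if $e_0\notin B$, and it depends only on the component of $e_0$. By Möbius inversion it is a linear combination of functions $\mathbf 1(H\subseteq B)$, with $H$ connected and containing $e_0$. It suffices to treat one of these.

In $\mathcal L$ we obtain the probability that all vertices of $H$ other than $0,v$ have colour 1, namely $m^{2-V(H)}$.

In $\mathcal R$ the edge set is $A\cup B'$, where no component of $B'$ contains two vertices of $\mathtt g$. The alternating sum over $A$ equals $\mathbf 1(\mathtt g\subseteq H\subseteq\mathtt g\cup B')$. This vanishes unless $\mathtt g$ is the maximal biconnected subgraph of $H$ containing $e_0$. That subgraph does occur in the sum, because $|\Gamma|\le m$. Every other vertex of $H$ hangs from exactly one $u\in\mathtt g$, and the indicator requires it to have colour $c(u)$. We obtain
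$$m^{2-V(\mathtt g)}\,m^{V(\mathtt g)-V(H)}=m^{2-V(H)}.\qquad∎$$

## V. The saddle point

We first need to know that an approximate solution of (8) is close to the exact one. The next lemma is proved in Appendix B.

**Lemma 3.** *For large $d$, Eq. (8) has a unique solution $F_m=e^{-G_m}$ in $\mathcal C$. Every $F\in\mathcal C$ satisfies*
$$\|F-F_m\|_1=O^*\big(\|F-e^{-\mathcal G^{(m)}[F]}\|_{L^1(I)}\big). \tag{17}$$
*Moreover,*
$$F_m(x)\le2\exp(-e^x/2),\qquad F_m(x)\to\exp(-e^x)\ \text{ as }d\to\infty. \tag{18}$$

*Proof of Theorem 1.* Let $\tilde{\mathcal E}_{\mathtt g}$ and $\tilde G$ be $\mathcal E_{\mathtt g}[F]$ and $\mathcal G^{(m)}[F]$ computed with noisy costs. In a diagram the noise changes $\Phi$ and $X_v$ by at most $m\epsilon$. It therefore changes $\mathcal E_{\mathtt g}$ by $O^*(\epsilon)$, and $\mathcal G^{(m)}$ by $O^*(\epsilon)$ in $L^1$. Because of the noise, $F$ and $\tilde G$ are continuous below $x_*$.

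*The order parameter.* Use the first observable in (16), with $\psi(x_*)=0$. The left side equals
$$\mathbb E[\psi(\hat X_0);\ 0\text{ matched}]=-\int\psi\,dF+O(\epsilon),$$
since an unmatched vertex has $\hat X=h$. On the right, $\sum_vf_{uv}=\psi(X_u)\mathbf 1(X_u<h_u)$, and the average over $h_u$ turns this into $\psi(X_u)F(X_u)$. The diagrams therefore sum to $\int\psi F\,d\tilde G$. Taking the supremum over $\psi$,
$$\|dF+F\,d\tilde G\|_{TV(-\infty,x_*)}=O^*(\epsilon). \tag{19}$$
Integrating $d(Fe^{\tilde G})$ gives
$$F(x)-e^{-\tilde G(x)}=\int_{-\infty}^xe^{\tilde G(y)-\tilde G(x)}\,(dF+F\,d\tilde G)(y).$$
The edge term of $\tilde G$ is nondecreasing, and the other terms have total variation $o(1)$. So the exponential is bounded and the right side is $O^*(\epsilon)$. Lemma 3 and (10) yield
$$\|F-F_m\|_1+\|\tilde G-G_m\|_{L^1(I)}=O^*(\epsilon).$$
Since $F$ is monotone, (18) also gives $F(x_*-)\le\int_{x_*-1}^{x_*}F=O^*(\epsilon)$. The density of unmatched points is at most $F(x_*-)+\epsilon=O^*(\epsilon)$.

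*The cost.* Use the second observable in (16). In a diagram we have, almost surely,
$$\sum_{e\in\mathsf m}s_e=\Phi-\sum_vh_v\mathbf 1(h_v\le X_v).$$
The penalties paid in $\omega_1$ contribute $x_*F(x_*-)+O^*(\epsilon)$ per point. Hence
$$\frac{\mathbb E\Phi(\omega_1)}N=\sum_{V\le m}\tilde{\mathcal E}_{\mathtt g}-\int_Ix\,\tilde G(x-)\,dF(x)+x_*F(x_*-)+O^*(\epsilon).$$
Below $x_*$, the measure $\tilde G\,dF$ differs from $d(F+F\tilde G)$ by the measure in (19). Integrate by parts. The boundary term at $x_*$ cancels both the atom of $dF$ there and the term $x_*F(x_*-)$. We are left with
$$\frac{\mathbb E\Phi(\omega_1)}N=\sum_{V\le m}\tilde{\mathcal E}_{\mathtt g}+x_-+\int_I(F+F\tilde G)\,dx+O^*(\epsilon)=\mathcal E^{(m)}[F_m]+O^*(\epsilon). \tag{20}$$

*Return to perfect matchings.* Couple the $N$ uniform points with $\omega_1$ so that the two sets differ in at most $\sqrt N$ points on average. Take an optimal perfect matching of the $N$ points, and drop the edges that are not edges of the graph on $\omega_1$. Each dropped edge has cost at least $2x_*$ or has a missing endpoint. Since $h\le x_*$, this gives
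$$\beta_d\ge \frac{\mathbb E\Phi(\omega_1)}N-\epsilon-o(1)\qquad(N\to\infty).$$

Conversely, restrict the optimal matching of $\omega_1$ to the $N$ points. This leaves $n$ of them unmatched, with $\mathbb En/N=O^*(\epsilon)$. Among any $i\ge2$ points of a cube of side $L$, two are within distance $2\sqrt d\,L(i-1)^{-1/d}$, by the pigeonhole principle. Repeatedly pairing the closest two therefore matches the $n$ points at cost at most $O^*(N(n/N)^{1-p/d})$. By Jensen's inequality this is $O^*(N\epsilon)$ on average, because $\epsilon^{-p/d}=\tau_m^{-p}$ is constant. The discarded penalties also total $O^*(N\epsilon)$ on average. Together with (20), these two bounds prove (9). ∎

## VI. One-loop contributions

Let $\mathcal E_E$ be the diagram of the polygon with $E$ sides. Let $\rho_E$ be the joint density of its side costs under $d\mathbf u$. It is continuous when $d$ is large in terms of $E$ and $p$, by the Gram density in Appendix A. Appendix C proves the following formula.

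**Proposition 3.** *For such $d$, for $F\in\mathcal C$, and with $z_i=x_i+x_{i+1}$ cyclically,*
$$\mathcal E_E[F]=\int\prod_{i=1}^EF(x_i)\,dx_i\int_0^\infty\! dt\,\Big[\frac{(-1)^E}2\rho_E(z_1-t,z_2,\dots,z_E)+\frac{\mathbf 1_{E\text{ odd}}}E\rho_E(z_1-2t,\dots,z_E-2t)\Big]. \tag{21}$$

When the closure of the polygon is written as a Fourier integral, these two terms are $\mathcal E_E^{(01)}$ and $\mathcal E_E^{(2+)}$ of Ref. [1], in our units of cost.

**Theorem 2.** *Fix $p>0$. As $d\to\infty$,*
$$\beta_d=\beta_d^{\rm RL}+\mathcal E_3[F_2]+\mathcal E_4[F_2]+O^*\big((3/4)^d\big). \tag{22}$$
*The square term is positive and equals $(4/3\sqrt3)^{d+o(d)}$, so it exceeds the error. The triangle term gives*
$$\frac{\hat{\mathcal E}}{\hat{\mathcal E}^{\rm RL}}-1\sim-\frac{32\,\Gamma(4/3)^3}{9\sqrt{6\pi}}\ p\ d^{-3/2}\Big(\frac{\sqrt3}2\Big)^d. \tag{23}$$

*Proof.* *Evaluation at the mean field solution.* Apply Theorem 1 with $m=4$, noting that $\tau_4<3/4=\tau_2^2$. Put $\delta=F_4-F_2$. By (10) and (17), both $\|\delta\|_1$ and $\|G_4-G_2\|_\infty$ are $O^*(\tau_2^d)$. Since $KF_2=-\ln F_2$ below $x_*$,
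$$\mathcal E^{(2)}[F_2]-\mathcal E^{(2)}[F_4]=\int\Big(F_4\ln\frac{F_4}{F_2}-\delta\Big)+\frac12\int\delta\,K\delta .$$
The first integrand lies between $0$ and $\delta\,(G_2-G_4)$, so the right side is $O^*((3/4)^d)$. By (10) and Lemma 1, we make an error of the same size by replacing $F_4$ with $F_2$ in $\mathcal E_3$ and $\mathcal E_4$, and by dropping the other four-vertex graphs. This proves (22) with $\mathcal E^{(2)}[F_2]$ in place of $\beta_d^{\rm RL}$.

*The random link constant.* We use the following results of Wästlund [5], valid for $q\ge1$. Let $\beta(t)$ be the limiting cost per vertex of the random link problem with penalty $t$ for each unmatched vertex.

- The equation $F=e^{-KF}$ on $(-\infty,t)$, with $F=0$ from $t$ on, has a unique solution.
- In the limit, an edge of cost $s$ is used with probability $\mathbb P(X+X'>s)$, where $X,X'$ are independent with law $-dF$. The unmatched fraction is $\nu(t)=F(t-)$.
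- $\beta(t)\to\beta_d^{\rm RL}$ as $t\to\infty$.

The integration by parts leading to (20) gives $\beta(x_*)=\mathcal E^{(2)}[F_2]$. The function $\beta$ is concave with slope $\nu$, so $\nu$ is nonincreasing. The equation for $F$ gives $\ln(1/\nu)\ge\nu\,(1+2t/q)^q$, and hence $\nu(t)\le(1+2t/q)^{-q/2}$. Therefore
$$0\le\beta_d^{\rm RL}-\beta(x_*)\le qd\,\nu(x_*)+\int_{qd}^\infty(1+2t/q)^{-q/2}dt.$$
By (18), this decays faster than any exponential in $d$. This proves (22).

*The triangle.* Let $r_i=(1+s_i/q)^{1/p}$ be the side lengths, and let $B(r_1,r_2,r_3)$ be twice the area. The angle between two independent directions has density $c_d\sin^{d-2}$, with $c_d\sim\sqrt{d/2\pi}$. A change of variables gives
$$\rho_3(s)=\frac{c_d}d\,(r_1r_2r_3)^{2-p}\,B^{d-3}.$$
Put $A_d=c_d\,d^{-1}(\sqrt3/2)^{d-3}$. For fixed $s$ we have $r_i=1+s_i/d+O(d^{-2})$. Since $B$ is symmetric and homogeneous of degree two, $\rho_3(s)/A_d\to e^{\frac23\sum s_i}$. The classical inequality $B\le\frac{\sqrt3}2(r_1r_2r_3)^{2/3}$ bounds this ratio by $e^{3+\frac23\sum s_i}$ for all $s$. By (18) and dominated convergence in (21),
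$$\mathcal E_3[F_2]\sim A_d\,\Gamma(4/3)^3\Big(-\frac34+\frac1{12}\Big).$$
Finally, (18) and $\rho(s)\le e^{s+1}$ give $\beta_d^{\rm RL}=O(1)$. So (2) yields (23).

*The square.* Conditioning on the length $r$ of a diagonal gives
$$\rho_4(s)=\frac{c_d^2}d\,(r_1r_2r_3r_4)^{2-p}\int\Big(\frac{B(r_1,r_2,r)B(r_3,r_4,r)}r\Big)^{d-3}dr.$$
For bounded $s$ and $|r-2/\sqrt3|\le d^{-1/2}$, the fraction equals $\tau_3(1+O(1/d))$. The integrand of (21) is nonnegative for $E=4$, so $\mathcal E_4[F_2]\ge c\,d^{-1/2}\tau_3^d$ with $c>0$. The upper bound is (10). ∎

As an illustration, the right side of (23) is $-0.44\%$ for $p=1$ and $d=10$. The simulations of Ref. [7] give $-0.38\%$. The factor $d^{1/2}(\sqrt3/2)^d$ stays between $0.75$ and $1.13$ for $2\le d\le10$, which may explain why those data suggested a $d^{-2}$ law.

## VII. Conclusions and perspectives

For fixed $p$ and large $d$, the cluster expansion of Ref. [1] describes the Euclidean matching constant to every exponential order. The role of the replica symmetric assumption is played by Proposition 1. Its source is the fact that inserting a point changes the optimal matching along a single path.

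The weights $\tau(\mathtt g)$ do not order the diagrams by their number of loops. Two triangles sharing a side have weight $3/4$, which is larger than the weight $5\sqrt5/16$ of the pentagon. This suggests including that graph, together with the shift of the saddle point, before adding longer polygons.

Our constants depend on $m$, so the theorem says nothing about summing the series at fixed $d$. The decay of correlations in the unperturbed model also remains open.

## Appendix A: Weights of the diagrams

*Proof of Lemma 1.* Let $n=V-1\le d$. Under $d\mathbf u$, the Gram matrix $\Sigma$ of $u_2,\dots,u_V$ has density [16]
$$\frac{\Gamma(d/2+1)^n}{\pi^{n(n-1)/4}\prod_{i=0}^{n-1}\Gamma((d-i)/2)}\,(\det\Sigma)^{(d-n-1)/2}.$$
The prefactor is polynomial in $d$. The length constraints confine $\Sigma$ to a bounded set independent of $d$. This proves the last assertion.

For any ordering of the vertices, $\sqrt{\det\Sigma}$ is the product of the *heights*, that is, the distances from each vertex to the affine span of the earlier ones. A vertex adjacent to an earlier one has height at most 1. This has two consequences. First, $\tau(\mathtt g)\le\tau(\mathtt g')$ for every connected subgraph $\mathtt g'$. Second, $\sqrt{\det\Sigma}$ is at most the distance between any two vertices.

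For the polygon $\mathtt p_E$ with side vectors $y_i\in\mathbb R^{E-1}$, the Cauchy–Binet formula and the arithmetic–geometric mean inequality give
$$E\det\Sigma=\det\sum_iy_iy_i^{\mathsf T}\le\Big(\frac E{E-1}\Big)^{E-1}.$$
Equality holds when the $y_i$ are the unit vectors of a regular simplex. Hence $\tau(\mathtt p_E)^2=E^{E-2}/(E-1)^{E-1}$, which is decreasing in $E$ and at most $e/E$.

A biconnected graph with at least three vertices contains a cycle, and one with at least four contains a cycle of length at least four. This gives $\tau_2$ and $\tau_3$.

A vertex adjacent to two earlier vertices at distance $r$ has squared height at most $1-r^2/4$. For two triangles sharing a side, this gives $\tau^2=\max_{r\le1}r^2(1-r^2/4)^2=9/16$, and $K_4$ contains this graph. Similarly $\tau(K_{2,3})^2\le27/64<\tau(\mathtt p_5)^2$. A biconnected graph with at least five vertices contains either a cycle of length at least five or $K_{2,3}$, as one sees by attaching a path to a four-cycle. This gives $\tau_4$.

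For the general bound, take a maximizing configuration of $\mathtt g$ and write $\tau=\tau(\mathtt g)$. Build $\mathtt g$ from one edge by adding paths between distinct existing vertices. Then $\tau^2$ is a product of factors at most 1, one for the first edge and one for each path, so each factor is at least $\tau^2$. Consider a path with $k$ new vertices.

- If $k=1$, its factor is at most $1-\tau^2/4$, since its endpoints are at distance at least $\tau$.
- If $k\ge2$, projecting orthogonally to the earlier span closes the path into a polygon. Its factor is then at most $\tau(\mathtt p_{k+1})^2\le\min(3/4,e/k)$. In particular $k\tau^2\le e$.

In both cases the factor is at most $e^{-k\tau^2/10}$. Thus $\tau^2\le e^{-(V-2)\tau^2/10}$. For $V>m$, either $\tau^2<1/m$ or $(m-1)\tau^2\le10\ln m$. Both imply the stated bound. ∎

## Appendix B: Stability of the saddle point

*Proof of Lemma 3.* The set $\mathcal C$ is convex and compact in $L^1(I)$. Write $\mathcal G^{(m)}[F]=KF+\mathcal G'[F]$. The function $KF$ is nonnegative and nondecreasing, and $\|\mathcal G'\|_{BV}=O^*(\tau_2^d)$. So $F\mapsto e^{-\mathcal G^{(m)}[F]}\mathbf 1_{x<x_*}$ maps $\mathcal C$ into itself. It is continuous by (10), and Schauder's theorem gives a solution $F_m$.

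The kernel of $K$ is nearly of rank one. We have $\ln(1+t)\le t$, and $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. These give $|\rho(s)-e^s|\le Cq^{-1}(1+s^2)e^s$ for all real $s$. With $\ell(f)=\int e^xf\,dx$, it follows that
$$|Kf(x)-e^x\ell(f)|\le\frac Cq\,e^x(1+x^2)\int e^y(1+y^2)|f(y)|\,dy. \tag{B1}$$

Let $F\in\mathcal C$, and let $\eta$ be the norm on the right of (17). We may assume $\eta\le d^{-3}$, since otherwise (17) is trivial. Put $a=\ell(F)$. For $f=F$ the integral in (B1) is at most $C+(1+x_*^2)a$. Hence
$$\mathcal G^{(m)}[F](x)=e^x[a+o(1)(1+a)]$$
uniformly for $|x|<x_*$. Substituting $t=e^x$ in $\ell(F)$ gives
$$a=o(1)+\int_{d^{-2}}^{d^2}e^{-t[a+o(1)(1+a)]}\,dt.$$
This excludes $a\le\frac12$ and $a\ge2$, and then gives $a=1/a+o(1)$. So $a\to1$, and $e^{-\mathcal G^{(m)}[F]}\le2\exp(-e^x/2)$ for all $x<x_*$. In particular (18) holds for every solution.

Now let $\delta=F-F_m$, and use the norm $\|f\|=\int_I(1+e^{2x})|f|$, which lies between $\|f\|_1$ and $2d^4\|f\|_1$. By the mean value theorem,
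$$e^{-\mathcal G^{(m)}[F]}-F_m=-\vartheta\,\big(\mathcal G^{(m)}[F]-G_m\big),\qquad0\le\vartheta(x)\le2\exp(-e^x/2).$$
Together with (B1) and (10), this gives, on $I$,
$$\delta=-\vartheta\,e^x\,\ell(\delta)+r,\qquad\|r\|\le o(1)\|\delta\|+2d^4\eta.$$
Applying $\ell$ gives $(1+\int_I\vartheta e^{2x})\,\ell(\delta)=\ell(r)$, so $|\ell(\delta)|\le\|r\|$. Hence $\|\delta\|\le C\|r\|$, which proves (17). Uniqueness is the case $\eta=0$. ∎

## Appendix C: The polygons

*Proof of Proposition 3.* Put $g_i=h_i+h_{i+1}-s_i$. Then $\Phi(A)=\sum_ih_i-M_A(g)$, where $M_A$ is the largest total $g$ of a matching in $A$. We compute $DM_A$ as a distribution in $g\in\mathbb R^E$, where
$$D=\prod_i\partial_{h_i}=\prod_i(\partial_{g_{i-1}}+\partial_{g_i}).$$
Here $\delta$ denotes the Dirac mass. If $A$ omits two or more sides, it is disconnected and $DM_A=0$.

For the path with sides $1,\dots,E-1$, we have $\partial_{g_1}M=\theta(g_1-Y_2)$, where $Y_i=(g_i-Y_{i+1})_+$ and $Y_E=0$. Moreover,
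$$(\partial_{g_1}+\partial_{g_2})\,\theta(g_1-Y_2)=\delta(g_1)\,[1-\theta(g_2-Y_3)].$$
By induction, $DM=(-1)^E\prod_{i<E}\delta(g_i)$.

For the whole polygon we claim that
$$DM=(-1)^E\sum_i\theta(-g_i)\prod_{k\ne i}\delta(g_k)-\mathbf 1_{E\text{ odd}}\int_0^\infty\prod_i\delta(g_i-t)\,dt. \tag{C1}$$
Near a point with some $g_i<0$, this is the formula for a path. Consider a point $g\ge0$ with $g\ne0$. If some vertex $i$ is covered by all optimal matchings, then $\partial_{h_i}M=1$ nearby, and both sides of (C1) vanish there.

Otherwise, complementary slackness for Edmonds' matching polytope [17] forces all dual variables of the vertices to vanish. Since $M>0$, the length $E$ is odd and the dual variable $t$ of the whole cycle is positive. All $E$ matchings that miss exactly one vertex are then optimal, and every $g_i$ equals $t$. Near such a point, $M=\sum_i h_i-\min_iy_i$, where $y_i$ is $h_i$ plus the cost of the matching that misses $i$. Now $D\min_iy_i=\int\prod_i\delta(y_i-t')\,dt'$, and $y_i-y_{i+2}=g_i-g_{i+1}$. This gives the last term of (C1).

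The two sides of (C1) therefore differ by a distribution supported at the origin. It is homogeneous of degree $1-E>-E$, so it is zero.

Subtracting the $E$ paths from (C1), we find
$$D\Delta_{\mathtt p_E}\Phi=(-1)^E\sum_i\theta(g_i)\prod_{k\ne i}\delta(g_k)+\mathbf 1_{E\text{ odd}}\int_0^\infty\prod_i\delta(g_i-t)\,dt.$$
The function $\Psi(h)=\int\rho_E(s)\,\Delta_{\mathtt p_E}\Phi\,ds$ vanishes when one penalty is below $x_-$ and the others are at most $x_*$. Integration by parts, justified by mollifying $\rho_E$, gives $\langle\Psi\rangle_F=\int D\Psi(x)\prod_iF(x_i)\,dx_i$. Multiply by $\sigma_{\mathtt p_E}=1/2E$, use cyclic symmetry in the first term, and substitute $2t$ for $t$ in the second. This is (21). ∎

## References

[1] C. Lucibello, G. Parisi and G. Sicuro, *One-loop diagrams in the random Euclidean matching problem*, Phys. Rev. E **95**, 012302 (2017); arXiv:1609.09310.

[2] M. Mézard and G. Parisi, *Replicas and optimization*, J. Physique Lett. **46**, L771 (1985).

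[3] M. Mézard and G. Parisi, *The Euclidean matching problem*, J. Physique **49**, 2019 (1988).

[4] D. Aldous, *The ζ(2) limit in the random assignment problem*, Random Struct. Algorithms **18**, 381 (2001).

[5] J. Wästlund, *Replica symmetry of the minimum matching*, Ann. of Math. **175**, 1061 (2012); see also arXiv:0908.1920, Section 2.

[6] J. H. Boutet de Monvel and O. C. Martin, *Mean field and corrections for the Euclidean minimum matching problem*, Phys. Rev. Lett. **79**, 167 (1997).

[7] J. Houdayer, J. H. Boutet de Monvel and O. C. Martin, *Comparing mean field and Euclidean matching problems*, Eur. Phys. J. B **6**, 383 (1998).

[8] J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems* (Springer, 1998).

[9] D. Bertsimas and G. van Ryzin, Oper. Res. Lett. **9**, 223 (1990).

[10] M. D. Penrose, *The random minimal spanning tree in high dimensions*, Ann. Probab. **24**, 1903 (1996).

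[11] C. D. Godsil, *Matchings and walks in graphs*, J. Graph Theory **5**, 285 (1981).

[12] S. Chatterjee, *A new method of normal approximation*, Ann. Probab. **36**, 1584 (2008).

[13] K. Mulmuley, U. Vazirani and V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica **7**, 105 (1987).

[14] H. L. Frisch and J. K. Percus, *High dimensionality as an organizing device for classical fluids*, Phys. Rev. E **60**, 2942 (1999).

[15] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).

[17] J. Edmonds, *Maximum matching and a polyhedron with 0,1-vertices*, J. Res. Nat. Bur. Standards **69B**, 125 (1965).
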